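\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\DD}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V}

\begin{document}

\title[An exact criterion for the functional CLT]{An exact criterion for the functional central limit theorem for an infinite-server queue modulated by a finite Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Molecules are produced at a rate governed by a stationary Markov chain with a fixed number of states, and have independent lifetimes with a general distribution. We let the transition rates and the arrival rates depend on a parameter $N$ in an arbitrary way. When the stationary probabilities and fluxes converge, as they always do along a subsequence, we give an explicit necessary and sufficient condition for the number of molecules to obey a functional central limit theorem. The condition is also equivalent to asymptotic normality at one single time. In addition, we determine all finite-dimensional limits under a diverging normalization: they are driven by time-changed Markov-modulated Brownian motions. Exact criteria are also derived for two models with modulated service.
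\end{abstract}

\maketitle

\section{Introduction}

Stochastic models of reactions in a cell often contain a species whose production rate is set by a small hidden mechanism, such as a gene that switches between finitely many states. If the molecules disappear independently, their number $M(t)$ is the content of an infinite-server queue modulated by a finite Markov chain $J(\cdot)$, the background process. The rate constants of such models can be spread over many orders of magnitude \cite{BALL}, and one would like to know for which of them a Gaussian approximation is valid.

Anderson, Blom, Mandjes, Thorsdottir and De Turck \cite{ABMTT} treated one family of scalings. They took exponential lifetimes, multiplied a fixed generator by $N^\alpha$ and a fixed vector of arrival rates by $N$, and proved a functional central limit theorem ({\sc f-clt}) with a limit of Ornstein--Uhlenbeck type. Poisson noise dominates if $\alpha>1$, and the noise of the background process dominates if $\alpha<1$.

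In this paper we determine all scalings for which such a theorem holds. The number $d$ of background states is fixed and the background process is stationary. The generator, the arrival rates and the deterministic initial population are arbitrary functions of $N$, and the lifetimes of arriving molecules have any fixed distribution on $(0,\infty)$. After passing to a subsequence, the states fall into \emph{clusters}, held together by transitions whose stationary frequency tends to infinity. A cluster is \emph{visible} if it is visited in bounded time with non-vanishing probability. The main result, Theorem \ref{MAIN}, says that the following are equivalent:
\begin{itemize}
\item $M^N(t_0)$ is asymptotically normal for one $t_0>0$, under some centering and scaling;
\item the total noise diverges, and all visible clusters have the same mean arrival rate and the same overdispersion, in the sense of condition \eqref{C} below;
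\item the process $M^N(\cdot)$ obeys a {\sc f-clt}, with an explicit Gaussian approximation.
\end{itemize}
The theorem of \cite{ABMTT} is a special case with a single cluster. Theorem \ref{ALL} describes what happens otherwise: it lists exactly the finite-dimensional limits that can be obtained with $d$ states and a diverging normalization.

There are two obstacles to a Gaussian limit. Slow switching between clusters with different parameters produces a mixture. Moreover, a cluster in which the chain spends a vanishing fraction of its time may still produce a burst of molecules. The main point of the necessity proof is that these effects cannot combine into a normal law, even at one time. This depends on $d$ being bounded, and we show that it fails if $d$ may grow, however slowly.

\medskip

The theorem of \cite{ABMTT} has been extended in several ways. Blom, De Turck and Mandjes \cite{BDM} allow exponential service that depends on the current background state (Model I) or on the state at arrival (Model II). Jansen, Mandjes, De Turck and Wittevrongel \cite{JMDW} treat networks, and Lu, Pang and Mandjes \cite{LPM} treat Markov additive arrivals with modulated service. All these papers keep the generator $N^\alpha Q$. Kang, Kurtz and Popovic \cite{KKP} give sufficient conditions for a {\sc f-clt} in general reaction networks with several time scales. We know of no earlier necessary and sufficient condition for these queues. In Section \ref{sec:service} we derive one for Model I, and one for the vector of type counts in Model II with general lifetimes, so that the two theorems of \cite{BDM} are covered as well. Networks and non-Poisson arrivals are not considered.

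The closest precedents for the classification are due to Dobrushin \cite{DOB} and Meshalkin \cite{MESH}. They found the limit laws of the number of visits to a state in triangular arrays of discrete-time chains with two and with finitely many states, respectively. Several of our techniques are also borrowed. The use of the Poisson equation follows \cite{ABMTT,KKP}. Switching diffusions are known as limits of occupation times of two-time-scale chains \cite{YZ}, and trace chains are a standard device in metastability \cite{BL}. We combine these with a clock in which all clusters have the same weight, so that any number of time scales can be treated in one step.

\medskip

Section \ref{sec:model} gives the model, the criterion and some tools. Section \ref{sec:background} contains a limit theorem for the background process, and Section \ref{sec:queue} derives the two main theorems from it. Section \ref{sec:service} deals with modulated service, and Section \ref{sec:examples} with examples.

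\section{The model and mathematical tools}\label{sec:model}

\emph{Model.} Fix $d$. For each $N$, let $J^N$ be a stationary irreducible Markov chain on $\{1,\ldots,d\}$ with generator $Q^N=(q^N_{ij})$ and invariant distribution $\pi^N$. Given $J^N$, molecules arrive as a Poisson process of intensity $\lambda^N_{J^N(t)}$, where $\lambda^N\in[0,\infty)^d$. Their lifetimes have distribution function $G$, with $G(0)=0$. At time $0$ there are $m_N\geq 0$ molecules, whose remaining lifetimes have a continuous distribution function $H$ with $H(0)=0$ and $0<H(t)<1$ for $t>0$. All lifetimes are independent of each other, of the arrivals and of $J^N$. We write $G^c=1-G$ and $H^c=1-H$, and let $M^N(t)$ be the number of molecules at time $t$.

\medskip

\emph{Scaling.} The \emph{flux} from $i$ to $j\ne i$ is $\varphi^N_{ij}:=\pi^N_iq^N_{ij}$, and we put $\varphi^N_{ii}:=0$. Fluxes are balanced, that is, $\sum_j\varphi^N_{ij}=\sum_j\varphi^N_{ji}$. Unless stated otherwise we assume that
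\begin{equation}\label{R}\tag{R}
\pi^N_i\to\pi_i\in[0,1]\quad\text{and}\quad\varphi^N_{ij}\to\varphi_{ij}\in[0,\infty]\qquad\text{for all }i,j.
\end{equation}
Every sequence of models has a subsequence that satisfies \eqref{R}. If $q^N_{ij}=q_{ij}N^{\alpha_{ij}}$ for $i\neq j$, with arbitrary real exponents, then \eqref{R} holds for the whole sequence, because each $\pi_i^N$ is a ratio of linear combinations of powers of $N$.

Join $i$ and $j$ by an edge if $\varphi_{ij}+\varphi_{ji}=\infty$. The connected components of this graph are the \emph{clusters}. For clusters $A\ne A'$ let
\[
p^N_A:=\pi^N(A),\qquad p_A:=\lim_{N\to\infty} p_A^N,\qquad r_{AA'}:=\sum_{i\in A,\,j\in A'}\varphi_{ij}<\infty .
\]
The rates $r_{AA'}$ are again balanced. A cluster is \emph{visible} if it can be reached from a cluster with $p_A>0$ in zero or more steps of positive rate. A visible cluster may have $p_A=0$. Let $\V$ be the set of visible clusters and $V$ their union. Then, for each $t$,
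\begin{equation}\label{invisible}
\PP\big(J^N(s)\notin V\text{ for some }s\le t\big)\le\pi^N(V^c)+t\sum_{i\in V,\,j\notin V}\varphi^N_{ij}\to0 .
\end{equation}

\medskip

\emph{The criterion.} For $f\in\R^d$, let $f_A$ and $f_V$ be the means of $f$ under $\pi^N(\,\cdot\mid A)$ and $\pi^N(\,\cdot\mid V)$. The \emph{trace} of $J^N$ on a cluster $A$ is obtained by deleting the time spent outside $A$. It is an irreducible chain with invariant distribution $\pi^N(\,\cdot\mid A)$. Denote its generator by $Q^{N,A}$ and its deviation matrix by
\[
D^{N,A}_{ij}:=\int_0^\infty\Big(\big(e^{tQ^{N,A}}\big)_{ij}-\pi^N_j/p_A^N\Big)\DD t .
\]
Define the bilinear forms
\[
\Sigma^N_A(f,f'):=\frac1{p^N_A}\sum_{i,j\in A}f_if'_j\big(\pi^N_iD^{N,A}_{ij}+\pi^N_jD^{N,A}_{ji}\big),\qquad
\Sigma^N:=\sum_{A\in\V}p^N_A\Sigma^N_A,
\]
and write one argument when $f=f'$. Thus $\Sigma_A^N(\lambda^N)$ is the constant {\TH} of \cite{ABMTT}, computed for the trace on $A$. It is nonnegative, and zero if $|A|=1$. Put
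\[
\varrho^N(t):=m_NH^c(t)+\lambda^N_V\int_0^tG^c(s)\DD s,\qquad s_N^2:=m_N+\lambda^N_V+\Sigma^N(\lambda^N).
\]
Our criterion is
\begin{equation}\label{C}\tag{C}
\begin{gathered}
s_N\to\infty,\quad\text{and for every }A\in\V,\\
p^N_A\big(\lambda^N_A-\lambda^N_V\big)=o(s_N),\qquad
p^N_A\big(\Sigma^N_A(\lambda^N)-\Sigma^N(\lambda^N)\big)=o(s_N^2).
\end{gathered}
\end{equation}
If there is only one visible cluster, \eqref{C} just says that $s_N\to\infty$.

\medskip

\emph{Tools.} The symbol $\Rightarrow$ denotes weak convergence, for processes in the Skorokhod space $D[0,\infty)$. The first two tools are standard: convergence of types, and the martingale central limit theorem ({\sc m-clt}).

\begin{lemma}\label{TYPES}
Let $Z_N\Rightarrow Z$ and $\gamma_NZ_N+\delta_N\Rightarrow Z'$ in $\R$, with constants $\gamma_N>0$ and $\delta_N$. If $Z$ is nondegenerate, then $\gamma_N$ is bounded. If $\gamma_N\to\gamma<\infty$, then $\delta_N$ has a finite limit $\delta$, and $Z'$ is distributed as $\gamma Z+\delta$.
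\end{lemma}

\begin{theorem}[{\cite[Thm.\ 7.1.4]{EK}}]\label{MCLT}
Let $R^N$ be martingales that start at $0$, have continuous predictable quadratic variation, and have jumps bounded by constants tending to $0$. Suppose that $\langle R^N\rangle_u\to c(u)$ in probability for each $u$, with $c$ continuous and deterministic. Then $R^N\Rightarrow W(c(\cdot))$ for a standard Brownian motion $W$.
\end{theorem}

The third tool concerns mixtures of normal laws. A mixture of \emph{centered} normal laws is normal only if the variance is constant, as one sees from the second and fourth moments. When the mean is random too, we use the following.

\begin{lemma}\label{MIX}
Let $\Phi,\Psi$ be random variables and $\Phi^*,\Psi^*$ and $C>0$ constants such that
\[
\PP(\Phi=\Phi^*,\Psi=\Psi^*)>0,\qquad \big((\Phi-\Phi^*)^+\big)^2\le C(\Psi^*-\Psi)\quad\text{a.s.}
\]
If $\log\E\exp(\theta\Phi+\theta^2\Psi/2)$ is a polynomial in $\theta\ge0$, then $(\Phi,\Psi)=(\Phi^*,\Psi^*)$ a.s.
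\end{lemma}

\begin{proof}
Let $\Xi(\theta)=\theta(\Phi-\Phi^*)-\theta^2(\Psi^*-\Psi)/2$. Then $\Xi(\theta)\le C/2$ for $\theta\geq0$, and $\Xi\equiv0$ with positive probability. The polynomial $\log\E e^{\Xi(\theta)}$ is therefore bounded on $[0,\infty)$, so it vanishes. If $(\Phi,\Psi)\ne(\Phi^*,\Psi^*)$, then $\Xi$ is a nonconstant polynomial that is bounded above on $[0,\infty)$, so $\Xi(\theta)\to-\infty$. Dominated convergence gives $1=\PP(\Phi=\Phi^*,\Psi=\Psi^*)$.
\end{proof}

\section{A functional limit theorem for the background process}\label{sec:background}

In real time, a visit to a cluster with $p_A=0$ shrinks to an instant. We therefore begin by changing the clock. Let $[i]$ be the cluster containing $i$, and $n_i$ its cardinality. Let $K^N$ be the chain with initial law $\pi^N$ and generator
\[
L^Ng(i):=n_i\sum_j\varphi^N_{ij}(g_j-g_i).
\]
Define
\[
T^N(u):=\int_0^u n_{K^N(u')}\,\pi^N_{K^N(u')}\DD u',\qquad\tau^N:=(T^N)^{-1}.
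\]
Then $K^N\circ\tau^N$ has generator $Q^N$, and we take it as our version of $J^N$. The rates at which $K^N$ changes cluster are bounded in $N$.

We first solve the Poisson equation inside a cluster $A$. For distinct $i,j\in A$ put $\varphi^{N,A}_{ij}:=\pi^N_iQ^{N,A}_{ij}$. These fluxes are balanced on $A$. A jump of the trace is either a jump of $J^N$ or the result of an excursion out of $A$, so
\begin{equation}\label{trace}
0\le\varphi^{N,A}_{ij}-\varphi^N_{ij}\le\sum_{k\notin A}\varphi^N_{ik}=O(1).
\end{equation}
If $h^N\in\R^A$ has sum zero, the equation
\begin{equation}\label{poisson}
\sum_{j\in A\setminus\{i\}}\varphi^{N,A}_{ij}(g^N_j-g^N_i)=-h^N_i,\qquad i\in A,
\end{equation}
has a unique solution that vanishes at a prescribed state of $A$. Extend $g^N$ and $h^N$ by zero, and put $E_N:=2\sum_ih^N_ig^N_i$.

\begin{lemma}\label{CORR}
If $E_N$ is bounded, then $g^N\to0$, $L^Ng^N(i)+n_ih^N_i\to0$ for every $i$, and
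\[
\sum_{i,j\in A}\varphi^N_{ij}(g^N_j-g^N_i)^2=E_N+o(1).
\]
If $h^N$ is bounded, then $E_N\to0$.
\end{lemma}

\begin{proof}
Write $(g_j-g_i)^2=g_j^2-g_i^2-2g_i(g_j-g_i)$. Balance and \eqref{poisson} give
\[
E_N=\sum_{i,j\in A,\ i\neq j}\varphi^{N,A}_{ij}(g^N_j-g^N_i)^2 .
\]
Since $A$ is connected by edges of diverging flux, $\|g^N\|_\infty^2\le\varepsilon_NE_N$ for some $\varepsilon_N\to0$. Hence $g^N\to0$ if $E_N$ is bounded. The next two assertions follow from \eqref{trace} and the boundedness of the fluxes between different clusters. Finally, $E_N\le2d\|h^N\|_\infty\sqrt{\varepsilon_NE_N}$, which gives the last assertion.
\end{proof}

For $x\in\R^d$, let $\hat x_i$ be the \emph{unweighted} average of $x$ over $[i]$.

\begin{lemma}\label{AVG}
Let $x^N\in\R^d$ be bounded and let $\Xi^N$ be tight in $D[0,\infty)$. Then
\[
\int_0^{u}(x^N-\hat x^N)_{K^N(u')}\,\Xi^N(u')\DD u'\to0
\]
in probability, locally uniformly in $u$.
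\end{lemma}

\begin{proof}
Solve \eqref{poisson} in each cluster with $h_i^N=(x^N_i-\hat x^N_i)/n_i$, and let $g^N$ be the sum of the solutions. By Lemma \ref{CORR}, $g^N\to0$ and $L^Ng^N+x^N-\hat x^N\to0$. Also, the predictable quadratic variation of the martingale $g^N(K^N)-\int_0^\cdot L^Ng^N(K^N)$ grows at a rate that tends to $0$ uniformly. Doob's inequality now gives the claim for $\Xi^N\equiv1$.

For the general case fix $\varepsilon>0$ and a bounded interval. By tightness there is a $k$ such that, with probability at least $1-\varepsilon$, the path of $\Xi^N$ on this interval is within $\varepsilon$ of a step function that has at most $k$ steps and is bounded by $k$. Apply the first case on each step, and let $\varepsilon\downarrow0$.
\end{proof}

We now describe the limit. Let $K$ be the Markov chain on $\V$ with rates $r_{AA'}$ and initial law $(p_A)$. Because the rates are balanced, all its states are recurrent. Given vectors $b_A\in\R^k$, nonnegative definite $k\times k$ matrices $v_A$, and a standard Brownian motion $W$ in $\R^k$ independent of $K$, put
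\[
T(u):=\int_0^up_{K(u')}\DD u',\qquad
\tilde S(u):=\int_0^ub_{K(u')}\DD u'+\int_0^uv_{K(u')}^{1/2}\DD W(u').
\]
By recurrence $T(u)\to\infty$. Define
\[
\tau(t):=\inf\{u:T(u)>t\},\qquad S:=\tilde S\circ\tau,\qquad\xi:=K\circ\tau .
\]
The process $S$ is a Markov-modulated Brownian motion in which the phases with $p_A=0$ take no time. The increments gathered in those phases appear as jumps.

\begin{proposition}\label{BACK}
Let $f^N:\{1,\ldots,d\}\to\R^k$ vanish outside $V$. Suppose that, for each $A\in\V$, $p^N_Af^N_A\to b_A$ and the matrix of $p^N_A\Sigma^N_A$ on the components of $f^N$ tends to $v_A$. Put $\tilde S^N(u):=\int_0^{T^N(u)}f^N_{J^N(s)}\DD s$. Then
\[
([K^N],T^N,\tilde S^N)\Rightarrow(K,T,\tilde S).
\]
\end{proposition}

\begin{proof}
In each cluster $A$ solve \eqref{poisson}, componentwise, with $h^N_i=\pi^N_i(f^N_i-f^N_A)$. The solution is $D^{N,A}f^N$ up to a constant. For a scalar $f^N$ this gives $E_N=p^N_A\Sigma^N_A(f^N)$, so Lemma \ref{CORR} applies. Let $g^N$ be the sum of the solutions, and set
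\[
y^N_i:=n_i\pi^N_if^N_{[i]},\qquad
\gamma^N_i:=n_i\sum_j\varphi^N_{ij}(g^N_j-g^N_i)(g^N_j-g^N_i)^{\rm T}.
\]
By Lemma \ref{CORR} and polarization, $g^N\to0$, both $y^N$ and $\gamma^N$ are bounded, and their unweighted averages over $A$ tend to $b_A$ and $v_A$. For invisible $A$ these limits are zero.

Consider $X^N:=\tilde S^N+g^N(K^N)$. While $K^N=i$, it moves with velocity $n_ih^N_i+y^N_i$, and it jumps by $g^N_j-g^N_i$ at rate $n_i\varphi^N_{ij}$. Its drift is thus $y_i^N+o(1)$, and its predictable quadratic variation grows at rate $\gamma^N_i$. These are bounded, as are the jump rates of $[K^N]$. By Aldous' criterion \cite[Thm.\ VI.4.5]{JS}, the pair $([K^N],X^N)$ is tight.

Let $F(A,x)$ be smooth and compactly supported in $x$. By Taylor's formula, the generator of $(K^N,X^N)$ maps $F([i],x)$ to
\begin{multline*}
\sum_{A'\ne[i]}\Big(n_i\sum_{j\in A'}\varphi^N_{ij}\Big)\big(F(A',x)-F([i],x)\big)\\
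+y^N_i\cdot\nabla F([i],x)+\tfrac12\operatorname{tr}\big(\gamma^N_i\nabla^2F([i],x)\big)+o(1),
\end{multline*}
uniformly in $i$ and $x$. Lemma \ref{AVG} allows us to replace the bounded coefficients, inside time integrals, by their cluster averages. These tend to $r_{AA'}$, $b_A$ and $v_A$. Every limit point therefore solves the martingale problem of the Markov-modulated Brownian motion $(K,\tilde S)$, which is well posed. Finally, $X^N-\tilde S^N\to0$, and Lemma \ref{AVG} with $x_i^N=n_i\pi_i^N$ gives the joint convergence of $T^N$.
\end{proof}

The next lemma takes us back to real time.

\begin{lemma}\label{CLOCK}
Suppose that $(T^N,\tilde Y^N)\to(T,\tilde Y)$ locally uniformly a.s., with $\tilde Y$ continuous. Then a.s.\ the functions $\tilde Y^N\circ\tau^N$ are locally bounded, uniformly in large $N$. For each fixed $t$, $\tilde Y^N(\tau^N(t))\to\tilde Y(\tau(t))$ a.s. If $\tilde Y$ is constant on every interval on which $T$ is constant, the convergence is locally uniform.
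\end{lemma}

\begin{proof}
If $t_N\to t$, then $\tau^N(t_N)$ is bounded and all its limit points lie in $T^{-1}\{t\}$. This gives the first and the last assertion. The function $T$ can be flat only at a level that it takes at a jump time of $K$. Each such level has an atomless law, because the first holding time is exponential and $p_{K(0)}>0$. So for fixed $t$ the set $T^{-1}\{t\}$ is a.s.\ a single point.
\end{proof}

Two kinds of paths of $K$ will be used repeatedly. If $p_A>0$, then $\xi\equiv A$ on any given bounded interval with positive probability; we call this a \emph{constant path}. If $A\in\V$ has $p_A=0$, fix a route of positive rates to $A$ in which only the first cluster has positive mass. With positive probability $K$ begins by following this route; we call this a \emph{direct visit} to $A$. The value of $T$ during a direct visit is exponentially distributed.

\section{A functional CLT for the process $M^N(t)$}\label{sec:queue}

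We first find the limits of $M^N$ along subsequences, and then decide which of them are Gaussian. By \eqref{invisible} we may redefine $\lambda^N_i:=\lambda^N_V$ for $i\notin V$, and we do so.

Let $X_0,X_1,X_2$ be independent continuous centered Gaussian processes, independent of $(K,W)$, with the following laws. For $s\le t$,
\[
\E X_0(s)X_0(t)=H(s)H^c(t),\qquad \E X_1(s)X_1(t)=\int_0^sG^c(t-x)\DD x,
\]
and $X_2(t)=\int_0^tG^c(t-s)\DD W'(s)$ for a standard Brownian motion $W'$.

\begin{proposition}\label{QUEUE}
Let $a_N\to\infty$, and suppose that for all $A\in\V$
\begin{equation}\label{param}
\frac{p^N_A(\lambda^N_A-\lambda^N_V)}{a_N}\to b_A,\quad
\frac{p^N_A\Sigma^N_A(\lambda^N)}{a_N^2}\to v_A,\quad
\frac{m_N}{a_N^2}\to\kappa_0,\quad\frac{\lambda^N_V}{a_N^2}\to\kappa_1,
\end{equation}
with finite limits. Then $\sum_Ab_A=0$, and the finite-dimensional distributions of $(M^N-\varrho^N)/a_N$ converge to those of
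\begin{equation}\label{limit}
U(t):=\sqrt{\kappa_0}\,X_0(t)+\sqrt{\kappa_1}\,X_1(t)+S(t)-\int_{(0,t]}S(t-x)\,G({\rm d}x).
\end{equation}
If $b_A=v_A=0$ whenever $p_A=0$, the convergence holds in $D[0,\infty)$.
\end{proposition}

\begin{proof}
The identity $\sum_A b_A=0$ follows from the definition of $\lambda^N_V$. The initial molecules are independent of everything else. By Donsker's theorem for empirical processes they contribute $\sqrt{\kappa_0}X_0$, so we may assume that $m_N=0$.

Apply Proposition \ref{BACK} to $f^N=(\lambda^N-\lambda^N_V)/a_N$, and use Skorokhod's representation to make the convergence almost sure. With $S^N:=\tilde S^N\circ\tau^N$, the cumulative arrival intensity is $I^N(t)=\lambda^N_Vt+a_NS^N(t)$. The conditional mean $\Lambda^N(t)=\int_0^tG^c(t-s)\DD I^N(s)$ of $M^N(t)$ therefore satisfies
\[
\frac{\Lambda^N(t)-\varrho^N(t)}{a_N}=S^N(t)-\int_{(0,t]}S^N(t-x)\,G({\rm d}x).
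\]
By Lemma \ref{CLOCK}, Fubini's theorem and dominated convergence, this tends a.s.\ to the last two terms of \eqref{limit}, for each $t$. Under the extra hypothesis it does so locally uniformly.

Now condition on the background processes and put $Z^N:=(M^N-\Lambda^N)/a_N$. We have $I^N(t)/a_N^2\to\kappa_1t$ locally uniformly. The arrivals and the departures are each a Poisson process, with mean functions $I^N$ and $I^N*G$. By the {\sc m-clt}, each of the two converges to a continuous process after centering and division by $a_N$. Their difference $Z^N$ is thus tight, with continuous limit points.

The values of $a_NZ^N$ are compensated Poisson integrals of indicator functions. The joint cumulants of $Z^N$ of order $l\ge3$ are therefore $O(a_N^{2-l})$. For $s\le t$ the covariance is $a_N^{-2}\int_0^sG^c(t-x)\DD I^N(x)$, which tends to that of $\sqrt{\kappa_1}X_1$. So $Z^N\Rightarrow\sqrt{\kappa_1}X_1$ for almost every realization of the background processes. This gives the joint convergence and the independence.
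\end{proof}

The following lemma is the core of the necessity proof.

\begin{lemma}\label{RIGID}
Let $U$ be as in \eqref{limit}, with $\sum_Ab_A=0$, and put $\kappa_2:=\sum_Av_A$. If $U(t_0)$ is normal or constant for some $t_0>0$, then
\begin{equation}\label{flat}
b_A=0\quad\text{and}\quad v_A=\kappa_2\,p_A\qquad\text{for all }A\in\V.
\end{equation}
\end{lemma}

\begin{proof}
Let $w(s):=G^c(t_0-s)$. Since $G(0)=0$, we have $w\ge1/2$ on an interval $(t_0-\delta,t_0)$. As $u\le\tau(s)$ is equivalent to $T(u)\le s$, the last two terms of \eqref{limit} at $t_0$ equal $\int_0^{\tau(t_0)}w(T(u))\DD\tilde S(u)$. Given $K$, this variable is normal with mean and variance
\[
\Phi=\int_0^{\tau(t_0)}w(T(u))\,b_{K(u)}\DD u,\qquad
\Psi=\int_0^{\tau(t_0)}w(T(u))^2\,v_{K(u)}\DD u .
\]
The other terms of $U(t_0)$ are Gaussian and independent of it. Hence $\log\E\exp(\theta\Phi+\theta^2\Psi/2)$ is finite and polynomial in $\theta\in\R$.

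\emph{Case 1: $p_A=0$.} Suppose that $(b_A,v_A)\ne(0,0)$, and let $r_A$ be the total rate out of $A$. Choose $\theta\in\R$ such that $\theta xb_A+\theta^2x^2v_A/2>r_A$ for all $x\in[1/2,1]$. With positive probability there is a direct visit to $A$ during which $T\in(t_0-\delta,t_0)$. Condition on this event, on the jump chain and on all other holding times. The duration $\zeta$ of the visit is still exponential with rate $r_A$, and it does not affect the values of $T$ during the other sojourns. So $\theta\Phi+\theta^2\Psi/2$ is an affine function of $\zeta$ with slope larger than $r_A$. Its exponential has infinite mean, a contradiction. Thus $b_A=v_A=0$.

\emph{Case 2: $p_A>0$.} Put $\beta_A:=b_A/p_A$ and $\eta_A:=v_A/p_A$. By Case 1,
\[
\Phi=\int_0^{t_0}w(s)\beta_{\xi(s)}\DD s,\qquad\Psi=\int_0^{t_0}w(s)^2\eta_{\xi(s)}\DD s.
\]
Among the clusters that maximize $\eta_A$, let $A^*$ maximize $\beta_A$. Let $(\Phi^*,\Psi^*)$ be the value of $(\Phi,\Psi)$ on the constant path $A^*$, and let $B:=\{s\le t_0:\eta_{\xi(s)}<\eta_{A^*}\}$. There are constants $C,c>0$ such that
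\[
\Phi-\Phi^*\le C\int_Bw(s)\DD s,\qquad\Psi^*-\Psi\ge c\int_Bw(s)^2\DD s .
\]
By the Cauchy--Schwarz inequality Lemma \ref{MIX} applies, so $(\Phi,\Psi)$ is a.s.\ constant. Comparing constant paths shows that $\beta_A$ and $\eta_A$ do not depend on $A$. Summing $b_A$ and $v_A$ over $A$ gives \eqref{flat}.
\end{proof}

If \eqref{flat} holds, then $S$ is a Brownian motion with variance parameter $\kappa_2$, and $U$ is distributed as $\sum_{l=0}^2\sqrt{\kappa_l}X_l$. Each $X_l(t_0)$ has positive variance. Lemma \ref{RIGID} therefore also shows that \emph{$U(t_0)$ is constant only if all limits in \eqref{param} are zero}.

It remains to choose the normalization. Put
\[
c_N^2:=s_N^2+\sum_{A\in\V}\big(p^N_A(\lambda^N_A-\lambda^N_V)\big)^2 .
\]
If $c_N\to\infty$, every subsequence has a further subsequence along which \eqref{param} holds with $a_N=c_N$, and then
\begin{equation}\label{unit}
\kappa_0+\kappa_1+\sum_{A\in\V}(v_A+b_A^2)=1 .
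\end{equation}
We can now collect these findings in the main theorem.

\begin{theorem}\label{MAIN}
Consider the model of Section \ref{sec:model}, assume \eqref{R}, and fix $t_0>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are constants $a_N>0$ and $e_N$ such that $(M^N(t_0)-e_N)/a_N$ converges to a standard normal variable.
\item[(b)] Condition \eqref{C} holds.
\item[(c)] We have $s_N>0$ for large $N$, and the Prokhorov distance between the laws on $D[0,\infty)$ of
\[
\frac{M^N-\varrho^N}{s_N}\qquad\text{and}\qquad
Y^N:=\frac{\sqrt{m_N}\,X_0+\sqrt{\lambda^N_V}\,X_1+\sqrt{\Sigma^N(\lambda^N)}\,X_2}{s_N}
\]
tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Each conclusion needs to be checked only along some subsequence of an arbitrary subsequence.

Assume (a). Then $\max_k\PP(M^N(t_0)=k)\to0$, so no subsequence of the integer-valued variables $M^N(t_0)$ is tight. Since $\E M^N(t_0)\le m_N+\lambda^N_Vt_0$, it follows that $s_N\to\infty$, and hence $c_N\to\infty$. Pass to a subsequence along which \eqref{param} holds with the normalization $c_N$. By Proposition \ref{QUEUE} and Lemma \ref{TYPES}, $U(t_0)$ is normal or constant. Lemma \ref{RIGID} gives \eqref{flat}. This implies first that $c_N/s_N\to1$, and then (b).

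Assume (b). Along a subsequence, \eqref{param} holds with $a_N=s_N$, and the limits satisfy \eqref{flat}. By Proposition \ref{QUEUE}, $(M^N-\varrho^N)/s_N\Rightarrow\sum_l\sqrt{\kappa_l}X_l$ in $D[0,\infty)$. The processes $Y^N$ have the same limit, which proves (c).

Assume (c). Along a subsequence the three coefficients of $Y^N$ converge, and both processes tend to a continuous Gaussian process with positive variance at $t_0$. So (a) holds with $e_N=\varrho^N(t_0)$ and $a_N^2=s_N^2\operatorname{Var}Y^N(t_0)$.
\end{proof}

To recover the main theorem of \cite{ABMTT}, take $Q^N=N^\alpha Q$, $\lambda^N=N\lambda$, $m_N/N\to\varrho_0$ and $G^c(t)=H^c(t)=e^{-\mu t}$. There is one cluster, and in the notation of that paper
\[
s_N^2=m_N+N\lambda_\infty+N^{2-\alpha}\,\text{\TH}.
\]
Its three regimes arise from comparing these terms. A random initial population independent of $J^N$ is handled by conditioning on it.

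The same ingredients identify the non-Gaussian limits. Let $\mathcal U_d$ be the family of processes \eqref{limit} built from the following data: a finite set $\V$; balanced rates $r_{AA'}\ge0$; a probability vector $(p_A)$ from whose support all of $\V$ can be reached; numbers $b_A$ with sum zero; and numbers $v_A,\kappa_0,\kappa_1\ge0$ such that
\[
|\V|+\#\{A:v_A>0\}\le d .
\]

\begin{theorem}\label{ALL}
Consider the model of Section \ref{sec:model}, without assuming \eqref{R}. Let $a_N\to\infty$ and let $e_N(\cdot)$ be deterministic. If the finite-dimensional distributions of $(M^N-e_N)/a_N$ converge, then the limit is a member of $\mathcal U_d$ plus a deterministic function. Conversely, every member of $\mathcal U_d$ is such a limit.
\end{theorem}

\begin{proof}
Pass to a subsequence that satisfies \eqref{R}. Suppose that $c_N/a_N\to\infty$ along a further subsequence. By \eqref{unit}, the variables $(M^N(1)-\varrho^N(1))/c_N$ then have a nondegenerate limit point along it, contrary to Lemma \ref{TYPES}. So $c_N/a_N$ is bounded, and \eqref{param} holds along a subsequence. Proposition \ref{QUEUE} gives a limit $U$, which lies in $\mathcal U_d$ because $v_A>0$ requires $|A|\ge2$. By Lemma \ref{TYPES}, $(\varrho^N-e_N)/a_N$ converges pointwise.

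For the converse we use the familiar approximation of each Brownian phase by two rapidly alternating states \cite{LN}. Represent $A$ by one state if $v_A=0$, and by two states $A^+,A^-$ otherwise. Any remaining states are dummies. Put $\pi_i=p_A/|A|$ for $i\in A$, put $\pi_i=0$ for dummies, and let $\pi^N_i=(1-1/N)\pi_i+1/(dN)$. For $i\neq j$ let
\[
\varphi^N_{ij}=\begin{cases}
N,&\{i,j\}=\{A^+,A^-\},\\
r_{AA'}/(|A||A'|)+1/N,&i\in A,\ j\in A'\ne A,\\
1/N,&i\text{ or }j\text{ a dummy}.
\end{cases}
\]
These fluxes are balanced. Hence $q^N_{ij}=\varphi^N_{ij}/\pi^N_i$ defines an irreducible chain with invariant law $\pi^N$ and with the prescribed visible clusters. Take $a_N=N^4$, $m_N=\lfloor\kappa_0N^8\rfloor$ and
\[
\lambda^N_i=\kappa_1N^8+N^6+\frac{N^4}{\pi^N_i}\Big(\frac{b_A}{|A|}\pm\sqrt{Nv_A/2}\Big),\qquad i\in A,
\]
with the sign $\pm$ at $A^\pm$, and rate zero at the dummies. These rates are nonnegative for large $N$, and $\lambda_V^N=\kappa_1N^8+N^6$. In a two-state cluster, the trace flux is $N+O(1)$ in both directions. Solving \eqref{poisson} with $h^N=\pm\sqrt{Nv_A/2}$ gives $p_A^N\Sigma_A^N(\lambda^N)/a_N^2=Nv_A/(N+O(1))$. Thus \eqref{param} holds, and Proposition \ref{QUEUE} applies.
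\end{proof}

\section{Modulated service}\label{sec:service}

We now let the background process act on the lifetimes too. Assumption \eqref{R} remains in force.

\subsection{Lifetimes sampled on arrival}
Consider a fixed finite number of types of molecules. Each type follows the model of Section \ref{sec:model}, and the types are conditionally independent given the common chain $J^N$. Type $k$ has its own $\lambda^{N,k}$, $m_{N,k}$, $G_k$ and $H_k$, and hence its own $\varrho^N_k$ and $s_{N,k}$. Model II, with general lifetimes, is the case $\lambda^{N,k}_i=\lambda^N_i1_{\{i=k\}}$. The relevant condition is that every type satisfies \eqref{C}, and that for all $k\ne l$ and $A\in\V$
\begin{equation}\label{cross}
p^N_A\big(\Sigma^N_A(\lambda^{N,k},\lambda^{N,l})-\Sigma^N(\lambda^{N,k},\lambda^{N,l})\big)=o(s_{N,k}s_{N,l}).
\end{equation}

\begin{theorem}
Under this condition the vector process $((M^N_k-\varrho^N_k)/s_{N,k})_k$ is tight in $D[0,\infty)$, and its limit points are continuous Gaussian processes. Their components are as in Theorem \ref{MAIN}{\rm(c)}. They are dependent only through the Brownian motions $W'$, whose covariances, including the coefficients, are the limits of $\Sigma^N(\lambda^{N,k},\lambda^{N,l})/(s_{N,k}s_{N,l})$.

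Conversely, the condition holds if, for one $t_0>0$, the vector $(M^N_k(t_0))_k$ converges after componentwise centering and scaling to a Gaussian vector with nondegenerate components.
\end{theorem}

\begin{proof}
In both parts every type satisfies \eqref{C}; in the second part this follows from Theorem \ref{MAIN}. Along a subsequence, apply Proposition \ref{BACK} to the function with components $1_V(\lambda^{N,k}-\lambda^{N,k}_V)/s_{N,k}$. Then $b_A=0$, and each diagonal entry of $v_A$ is proportional to $p_A$. In particular $v_A=0$ if $p_A=0$. By conditional independence, the proof of Proposition \ref{QUEUE} gives joint convergence in $D[0,\infty)$ to processes $U_k$ of the form \eqref{limit}, driven by the components of $S$. If \eqref{cross} holds, then $S$ is a Brownian motion, which proves the first part.

In the second part, $U_k(t_0)+U_l(t_0)$ is normal or constant by Lemma \ref{TYPES}. Given $K$ it is centered normal, and its variance is a constant plus
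\[
2\int_0^{t_0}G^c_k(t_0-s)\,G^c_l(t_0-s)\,\frac{(v_{\xi(s)})_{kl}}{p_{\xi(s)}}\DD s .
\]
This must be a.s.\ constant. Comparing constant paths gives \eqref{cross}.
\end{proof}

The converse concerns the vector of type counts. We do not claim it for their sum alone.

\subsection{Modulated decay rates}
In Model I, each molecule present decays at rate $\mu^N_i\ge0$ while $J^N=i$. We fix the unit of time by assuming that $\mu^N_V\to\mu\in(0,\infty)$; the individual rates may be unbounded. In this subsection we use the definitions
\begin{gather*}
\varrho^N_\infty:=\lambda^N_V/\mu^N_V,\qquad\varrho^N(t):=\varrho^N_\infty+(m_N-\varrho^N_\infty)e^{-\mu^N_Vt},\\
f^{N,1}:=\lambda^N-\varrho^N_\infty\mu^N,\qquad f^{N,2}:=(\varrho^N_\infty-m_N)(\mu^N-\mu^N_V),\\
F^N_t:=\lambda^N-\lambda^N_V-\varrho^N(t)(\mu^N-\mu^N_V)=f^{N,1}+e^{-\mu^N_Vt}f^{N,2},\\
s_N^2:=m_N+\lambda^N_V+\sum_{l=1}^2\Sigma^N(f^{N,l}),\qquad c_N^2:=s_N^2+\sum_{A\in\V}\sum_{l=1}^2(p^N_Af^{N,l}_A)^2 .
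\end{gather*}
The criterion becomes
\begin{equation}\label{C2}\tag{C$'$}
\begin{gathered}
s_N\to\infty,\quad\text{and for all }A\in\V\text{ and }t\ge0,\quad p^N_A(\mu^N_A-\mu^N_V)\to0,\\
p^N_A(F^N_t)_A=o(s_N),\qquad p^N_A\big(\Sigma^N_A(F^N_t)-\Sigma^N(F^N_t)\big)=o(s_N^2).
\end{gathered}
\end{equation}

\begin{theorem}\label{RATES}
Assume \eqref{R} and $\mu^N_V\to\mu\in(0,\infty)$. If \eqref{C2} holds, then the Prokhorov distance between the laws on $D[0,\infty)$ of $(M^N-\varrho^N)/s_N$ and of
\[
\frac1{s_N}\int_0^te^{-\mu^N_V(t-s)}\sqrt{\lambda^N_V+\mu^N_V\varrho^N(s)+\Sigma^N(F^N_s)}\DD W(s),\qquad t\geq0,
\]
tends to zero. Conversely, suppose that for some $a_N>0$ and deterministic $e_N(\cdot)$ the finite-dimensional distributions of $(M^N-e_N)/a_N$ converge to those of a continuous Gaussian process that is not deterministic. Then \eqref{C2} holds.
\end{theorem}

\begin{proof}
By \eqref{invisible} we may put $(\lambda_i^N,\mu_i^N):=(\lambda_V^N,\mu_V^N)$ outside $V$. In both parts $c_N\to\infty$; for the converse this follows as in the proof of Theorem \ref{MAIN}.

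\emph{Step 1: subsequential limits.} Pass to a subsequence along which Proposition \ref{BACK} applies to $(f^{N,1},f^{N,2})/c_N$, and along which the following limits exist:
\begin{gather*}
\nu_A:=\lim p^N_A\mu^N_A,\qquad\kappa(t):=\lim\frac{\varrho^N_\infty+\varrho^N(t)}{c_N^2},\\
b_A(t):=\lim\frac{p^N_A(F^N_t)_A}{c_N}=b^1_A+e^{-\mu t}b^2_A,\qquad
v_A(t):=\lim\frac{p^N_A\Sigma^N_A(F^N_t)}{c_N^2}+\nu_A\kappa(t).
\end{gather*}
We have $\sum_A\nu_A=\mu$ and $\sum_Ab_A(t)=0$. The functions $b_A$ and $v_A$ are polynomials in $e^{-\mu t}$. By the choice of $c_N$, they do not all vanish identically.

Let $\Theta^N(u):=\int_0^{T^N(u)}\mu^N_{J^N(s)}\DD s$. Its slopes $n_i\pi^N_i\mu^N_i$ are bounded. By Lemma \ref{AVG} it converges to $\Theta:=\int_0^\cdot\nu_K$, jointly with the processes of Proposition \ref{BACK}. Make this convergence almost sure, and condition on the background processes. Put $U^N:=(M^N-\varrho^N)/c_N$ and $\tilde U^N:=U^N\circ T^N$. Then
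\[
\tilde U^N(u)=\tilde S^{N,1}(u)+\int_0^ue^{-\mu^N_VT^N}\DD\tilde S^{N,2}+R^N(u)-\int_0^u\tilde U^N\DD\Theta^N,
\]
where $R^N$ is a martingale with jumps $\pm1/c_N$ and
\[
\langle R^N\rangle_u=\frac{\tilde S^{N,1}(u)}{c_N}+\frac1{c_N^2}\int_0^u\big(\varrho^N_\infty+M^N\circ T^N\big)\DD\Theta^N .
\]
The conditional mean of $M^N\circ T^N$ is at most $m_N+c_N\tilde S^{N,1}+\varrho^N_\infty\Theta^N=O(c_N^2)$. By the inequalities of Doob and Gronwall, $\tilde U^N$ is therefore locally bounded in probability. Hence $\langle R^N\rangle_u\to\int_0^u\kappa(T)\DD\Theta$, and the {\sc m-clt} applies.

The first integral in the equation for $\tilde U^N$ converges, by integration by parts. As the $\Theta^N$ are uniformly Lipschitz, Gronwall's inequality now gives $\tilde U^N\Rightarrow\tilde U$, jointly with $T^N$, where
\begin{equation}\label{sde}
{\rm d}\tilde U=\big(b_K(T)-\nu_K\tilde U\big)\DD u+\sqrt{v_K(T)}\DD W,\qquad\tilde U(0)=0,
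\end{equation}
and $W$ is independent of $K$. By Lemma \ref{CLOCK}, the finite-dimensional distributions of $U^N$ converge to those of $U:=\tilde U\circ\tau$.

Along our subsequence, \eqref{C2} is equivalent to
\begin{equation}\label{flat2}
\nu_A=\mu p_A,\qquad b_A\equiv0,\qquad v_A(t)=p_Av(t)\qquad(A\in\V),
\end{equation}
where $v:=\sum_Av_A$. In that case $c_N/s_N\to1$, Lemma \ref{CLOCK} gives convergence in $D[0,\infty)$, and ${\rm d}U=-\mu U\DD t+\sqrt{v(t)}\DD W$ for a new Brownian motion $W$. This proves the first part.

For the converse, Lemma \ref{TYPES} shows that $U$ is distributed as a multiple of the given limit plus a deterministic function. Since $U$ is c\`adl\`ag and continuous in probability, it is a continuous Gaussian process, possibly deterministic. We deduce \eqref{flat2} from this.

\emph{Step 2: clusters with $p_A=0$.} Consider a visit of $K$ to $A$, during which $T=t$. Unless $v_A(t)=0$ and $b_A(t)=\nu_A\tilde U$ on entrance, the value of $\tilde U$ on exit has an atomless law given the past. The value $U(t)$ is a strictly increasing affine function of this exit value, with coefficients that are conditionally independent of it. So $U$ would jump at $t$. It follows that $\tilde U$ is a.s.\ constant during all such visits, and that $v_A(t)=0$ and $b_A(t)=\nu_AU(t)$ at the time $t$ of a direct visit. That time has a positive density, so $v_A\equiv0$.

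\emph{Step 3: the variance.} As $h\downarrow0$, the normal variable $(U(t+h)-U(t))/\sqrt h$ converges to a mixture of centered normal laws with variance $v_{\xi(t)}(t)/p_{\xi(t)}$. This variance must be constant. Thus $v_A=p_Av$ for all $A\in\V$.

Suppose that $v\equiv0$. Then $U(t)$ is bounded and Gaussian, hence deterministic. Constant paths and Step 2 give $p_AU'=b_A-\nu_AU$ for every $A\in\V$. Summing yields $U'=-\mu U$, so $U\equiv0$ and all $b_A$ vanish. This contradicts Step 1.

Therefore $v$ has only isolated zeros, and $U(t)$ is nondegenerate given $K$, for each $t>0$. If $p_A=0$, the relation $b_A(t)=\nu_AU(t)$ of Step 2 now forces $\nu_A=0$ and $b_A\equiv0$.

\emph{Step 4: the decay rate.} Suppose that $\omega_A:=\nu_A/p_A$ is not the same for all $A$ with $p_A>0$. Then $\nu_A\ne\mu p_A$ for some $A$. The convergence of $p_A^Nf^{N,2}_A/c_N$ thus implies that $(\varrho^N_\infty-m_N)/c_N$ has a finite limit $x$. Consequently $b^2_A=x(\nu_A-\mu p_A)$ for all $A$, and $\kappa$ is constant. Also $\Sigma^N(f^{N,2})/c_N^2\to0$, by the last assertion of Lemma \ref{CORR}. So $v$ is a positive constant.

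Given $K$, the variable $U(t)-xe^{-\mu t}$ is normal. With $\beta_A:=b^1_A/p_A$, its mean $y(t)$ and variance $z(t)$ satisfy
\[
y'=\beta_\xi-\omega_\xi y,\quad y(0)=-x,\qquad z'=v-2\omega_\xi z,\quad z(0)=0 .
\]
On $[0,1]$ we have $|y|\le C$ and $z(s)\ge cs$, where $C,c>0$ denote deterministic constants that may change. Among the clusters that minimize $\omega_A$, let $A^*$ maximize $\beta_A$. Let $y^*,z^*$ be the solutions on the constant path $A^*$, and put $B:=\{s\le1:\omega_{\xi(s)}>\omega_{A^*}\}$. Then
\[
(y-y^*)'\le C1_B-\omega_{A^*}(y-y^*),\qquad(z^*-z)'\ge cs1_B-2\omega_{A^*}(z^*-z).
\]
With $|B|$ the Lebesgue measure of $B$, this gives
\[
y(1)-y^*(1)\le C|B|,\qquad z^*(1)-z(1)\ge c\int_Bs\DD s\ge c|B|^2/2 .
\]
Lemma \ref{MIX} yields $|B|=0$ a.s., which fails on a constant path with $\omega_A>\omega_{A^*}$. Hence $\nu_A=\mu p_A$ for all $A$.

\emph{Step 5: the drift.} Now $U(t)$ is the sum of $\int_0^te^{-\mu(t-s)}b_{\xi(s)}(s)/p_{\xi(s)}\DD s$ and an independent normal variable. The integral is bounded and has a quadratic cumulant generating function, so it is constant. Comparing constant paths, for all $t$, shows that $b_A(\cdot)/p_A$ does not depend on $A$. Since $\sum_Ab_A\equiv0$, we obtain \eqref{flat2}.
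\end{proof}

For this model we do not claim that normality at one time suffices.

\section{Discussion and examples}\label{sec:examples}

Theorem \ref{MAIN} shows that the relevant measure of speed for the background process is the flux. It also shows that the right centering and scaling need not be the mean and standard deviation of $M^N(t)$, since invisible states can dominate both.

\subsection{A two-state example}
Let $d=2$, with rates $q_1$ and $q_2$ out of the two states; we suppress $N$. Both fluxes equal $\varphi=q_1q_2/(q_1+q_2)$. Under \eqref{R} there are three cases.
\begin{itemize}
\item If $\varphi\to\infty$, there is one cluster. The {\sc f-clt} holds if and only if
\[
s_N^2=m_N+\pi_1\lambda_1+\pi_2\lambda_2+\frac{2q_1q_2(\lambda_1-\lambda_2)^2}{(q_1+q_2)^3}\to\infty .
\]
\item If $\varphi\to0$ and, say, $\pi_2\to0$, only state $1$ is visible. The {\sc f-clt} holds if and only if $m_N+\lambda_1\to\infty$.
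\item Otherwise there are two visible clusters. The {\sc f-clt} holds if and only if $s_N^2=m_N+\pi_1\lambda_1+\pi_2\lambda_2\to\infty$ and $\pi_1\pi_2|\lambda_1-\lambda_2|=o(s_N)$.
\end{itemize}
For instance, take $m_N=0$, $(q_1,q_2)=(1,N^\gamma)$ and $(\lambda_1,\lambda_2)=(N,N+N^{\gamma+\delta})$, with $\gamma,\delta>0$. The spectral gap $q_1+q_2$ diverges, yet the {\sc f-clt} holds only for $\delta<1/2$. For $\delta=1/2$ and $a_N=\sqrt N$, the process $S$ in \eqref{limit} is a compensated compound Poisson process with standard exponential jumps.

\subsection{A growing number of states}
The bound on $d$ cannot be relaxed. Let $G^c(t)=e^{-t}$, and consider members of $\mathcal U_{k+2}$ with $\kappa_0=\kappa_1=0$ and all $r_{AA'}=0$. One phase has $p_A=v_A=1/2$ and $b_A=0$. The other $k$ phases have $v_A=0$, and their slopes $b_A/p_A$, weighted by $2p_A$, form a centered law that tends to the normal law with variance $\sigma^2$ as $k\to\infty$.

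These processes converge to a process that equals $X_2(t)$ with probability $1/2$, and $\sigma Z(1-e^{-t})$ otherwise, with $Z$ standard normal. Choose $\sigma^2=(1+e^{-t_0})/(2(1-e^{-t_0}))$. The two variances then agree at $t_0$ and at no other positive time. Let $d_N\to\infty$, arbitrarily slowly. The construction in Theorem \ref{ALL} and a diagonal argument give queues with at most $d_N$ background states that are asymptotically normal at $t_0$, and at no other positive time.

\end{document}
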